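# Stability Analysis of Look-Ahead Electricity Markets with Heterogeneous Dynamic Assets: Horizon Thresholds and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market for dynamic assets can be cleared one period at a time or over a rolling window of $N$ periods. This paper asks which stability guarantees survive the change. We use the model of Zhao and Zhang, with lossy assets, box limits, quadratic utilities and cost, and bids that decrease moderately with stored energy. For $N=1$ the market is always exponentially stable. For $N=2$ the equilibrium is always unique and every affine piece of the closed loop is stable, yet an attracting price cycle can exist. For each $N\ge3$ there can be unstable equilibria, multiple equilibria, or chaos, however shallow the bids are. We also give an explicit heterogeneity index such that any value below 4 guarantees exponential stability for all horizons and limits. For fixed $N\ge3$, fixed bid and supply slopes, and rates near a given $a\in[2/3,1)$, the spread of dissipation rates that $m$ assets can always tolerate is of exact order $m^{-1/2}$.

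## I. Introduction

Local electricity markets coordinate distributed energy resources (DERs) through a common price. Bids depend on stored energy, so the price closes a feedback loop, and this loop may oscillate. Price-driven instability was studied for aggregate demand models in [2], and load synchronization under market coordination in [3]. Zhao and Zhang [1] modeled each DER as a constrained scalar linear system and concluded that shallow bidding functions ensure stability. They also observed that their market is a model predictive controller (MPC) with horizon one.

Many real-time markets instead optimize over several periods and implement only the first [4]. Short forecast horizons have been identified as a source of market instability [5], which suggests that looking ahead should help.

The MPC literature does not settle this. Economic MPC without terminal conditions approaches a neighborhood of the optimal steady state under turnpike assumptions and for long horizons [6]. Exact convergence can be obtained with a terminal penalty computed from that steady state [7]. For general plants, stability need not be monotone in the horizon [8, Sec. 6.1.1]. These results do not say which horizons are safe for scalar assets coupled by a single price.

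In this paper, we answer that question for the market of [1], under assumption (3) below. The guarantees that hold for every fleet are as follows.

| | $N=1$ | $N=2$ | each $N\ge3$ |
|---|---|---|---|
| Unique equilibrium | always | always | can fail |
| Local stability | always | whenever the loop is affine near the equilibrium | can fail |
| Global stability | always | can fail | can fail |

We also derive a condition on the dissipation rates that guarantees stability for every horizon. Its quadratic dependence on their spread is optimal. Its constant is optimal if a convex terminal cost is allowed. The multi-DER proof in [1] uses a decoupled approximation of the clearing map, whereas all results here concern the exact map.

Section II describes the market. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

**Notation:** $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, and $\partial$ is the convex subdifferential. A matrix is Schur if all its eigenvalues have modulus less than one.

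## II. Problem Formulation

### A. Market Structure

There are $m$ DERs. The $i$th has energy state $x_i$, consumption $d_i$, and dynamics

$$x_i^+=a_ix_i+d_i,\qquad x_i\in\mathcal X_i=[\underline x_i,\bar x_i],\quad d_i\in\mathcal D_i=[\underline d_i,\bar d_i]. \tag{1}$$

We call $a_i\in(0,1)$ its rate. The intervals have positive length and satisfy the controllability condition of [1],

$$a_i\underline x_i+\bar d_i>\underline x_i,\qquad a_i\bar x_i+\underline d_i<\bar x_i. \tag{2}$$

Write $\mathcal X=\prod_i\mathcal X_i$ and $A=\operatorname{diag}(a_i)$.

The utility of DER $i$ in one period is $-\frac12q_id_i^2+(r_ix_i+c_i)d_i$. We call $c_i$ its intercept. Supplying $s$ units costs $\frac12\beta_1s^2+\beta_2s$, with $\beta_1>0$. Throughout, we assume

$$q_i>0,\qquad -a_iq_i\le r_i\le0. \tag{3}$$

Thus an unsaturated DER bidding as in [1] against a fixed price has its pole $a_i+r_i/q_i$ in $[0,a_i]$. Every sufficiently shallow bid with $r_i\le0$ satisfies (3).

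At state $x$, the coordinator chooses a plan $(d_{i,k})$, $0\le k<N$, to minimize

$$\sum_iE_i+\sum_{k=0}^{N-1}\Big(\tfrac12\beta_1s_k^2+\beta_2s_k-\sum_ic_id_{i,k}\Big), \tag{4}$$

where

$$E_i=\sum_{k=0}^{N-1}\big(\tfrac12q_id_{i,k}^2-r_ix_{i,k}d_{i,k}\big),\qquad s_k=\sum_id_{i,k}.$$

The plan starts from $x_{i,0}=x_i$ and obeys (1) in every period. Such a plan exists by (2). Its first period is implemented at the price $\beta_1s_0+\beta_2$. The case $N=1$ is the market of [1].

### B. Market Stability

Let $T_N(x)$ be the next state. An equilibrium is a fixed point of $T_N$. The market is *exponentially stable* if there are $x^*$, $M>0$ and $\rho\in(0,1)$ such that

$$\|T_N^t(x)-x^*\|\le M\rho^t\|x-x^*\|\qquad\text{for all }x\in\mathcal X,\ t\ge0.$$

## III. Stability Analysis

We first characterize $T_N$ and derive a condition valid for every horizon. We then treat $N=2$ and $N\ge3$ separately.

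### A. Closed-loop DER Dynamics

Define the nonnegative numbers

$$f_i=-r_i/a_i,\qquad g_i=q_i-f_i,\qquad h_i=(1-a_i^2)f_i.$$

They satisfy

$$g_i(1-a_i)+h_i=(1-a_i)(q_i-r_i)>0. \tag{5}$$

**Lemma 1.** *Problem (4) is strictly convex. The map $T_N:\mathcal X\to\mathcal X$ is continuous and piecewise affine, and it has a fixed point.*

*Proof.* Summing the identity $2axd=(x^+)^2-a^2x^2-d^2$ gives

$$2E_i=g_i\sum_{k=0}^{N-1}d_{i,k}^2+h_i\sum_{k=1}^{N-1}x_{i,k}^2+f_ix_{i,N}^2-a_i^2f_ix_{i,0}^2. \tag{6}$$

Either $g_i>0$ or $f_i,h_i>0$, so $E_i$ is strictly convex in the plan of DER $i$. The minimizer of a strictly convex quadratic program is a continuous piecewise affine function of parameters that enter its linear term and right-hand sides affinely [9]. Brouwer's theorem gives a fixed point. ∎

**Lemma 2.** *There are a constant $K_0$ and a convex function $U$, Lipschitz on $\mathcal X$ and infinite elsewhere, with the following property. For every $x\in\mathcal X$, the vectors $y=T_N(x)$ and $d=y-Ax$ satisfy*

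$$g_id_i+h_iy_i+\beta_1\mathbf 1^Td+\beta_2-c_i+\alpha_i+\omega_i=0, \tag{7}$$

*where $\omega\in\partial U(y)$ and $\alpha_i$ is a subgradient of $K_0\operatorname{dist}(\cdot,\mathcal D_i)$ at $d_i$. For $N=1$, the function $U$ is separable.*

*Proof.* Substitute (6) in (4) and drop the constant. Set aside $\frac12\sum_i(g_id_i^2+h_iy_i^2)$ and the first-period supply and linear terms. Let $U(y)$ be the minimum of the remainder over feasible continuations from $y\in\mathcal X$. It is convex by partial minimization. It is continuous and piecewise quadratic, hence Lipschitz. For $N=1$ it equals $\frac12\sum_ia_i^2f_iy_i^2$ on $\mathcal X$.

The Karush–Kuhn–Tucker (KKT) multipliers of (4) can be supported on linearly independent constraint gradients. There are finitely many such sets and the objective gradient is bounded, so the multipliers can be bounded uniformly in $x$. Let $\alpha_i$ be the signed multiplier of $d_i\in\mathcal D_i$, with $|\alpha_i|\le K_0$. Dualizing these constraints and minimizing over the continuation gives (7). ∎

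### B. Arbitrary Horizon

Let $\bar a=\max_ia_i$, and define the *heterogeneity index*

$$H=\beta_1\sum_{i=1}^m\frac{(\bar a-a_i)^2}{(1-\bar a)(1-a_i)(q_i-r_i)}. \tag{8}$$

It does not involve the horizon, the limits, the intercepts, or $\beta_2$.

**Theorem 1.** *Under (1)–(3), the market is exponentially stable if $N=1$ or if $H<4$. When $H<4$, this remains true after any convex quadratic function of the terminal state is added to (4).*

The proof tests (7) against $y-\bar ax$. This is a first-order Zames–Falb multiplier [10], in the weighted form used in [11].

*Proof.* A convex quadratic terminal cost affects Lemmas 1 and 2 only through the separability of $U$. Fix an equilibrium $x^*$, with corresponding $d^*,\alpha^*,\omega^*$, and measure all variables from these values. Put

$$\tilde U(y)=U(x^*+y)-U(x^*)-\omega^{*T}y,\qquad \Gamma_i(d)=K_0\operatorname{dist}(d_i^*+d,\mathcal D_i)-\alpha_i^*d.$$

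These functions are convex, nonnegative, and zero at the origin. Equation (7) becomes

$$g_id_i+h_iy_i+\beta_1\mathbf 1^Td+\alpha_i+\omega_i=0,\qquad \alpha_i\in\partial\Gamma_i(d_i),\quad\omega\in\partial\tilde U(y).$$

Let $\delta_i=\bar a-a_i$. We multiply by $u_i=y_i-\bar ax_i=d_i-\delta_ix_i$, sum over $i$, and bound the four contributions.

First, convexity gives

$$\omega^Tu\ge\tilde U(y)-\tilde U(\bar ax)\ge\tilde U(y)-\bar a\tilde U(x).$$

Second, let $S_i(x_i)=\Gamma_i((1-a_i)x_i)/(1-a_i)$. Since $(1-a_i)y_i=a_i(1-a_i)x_i+(1-a_i)d_i$, we have $S_i(y_i)\le a_iS_i(x_i)+\Gamma_i(d_i)$. Since $0\le\delta_i\le1-a_i$, we also have $\Gamma_i(\delta_ix_i)\le\delta_iS_i(x_i)$. Therefore

$$\alpha_iu_i\ge\Gamma_i(d_i)-\Gamma_i(\delta_ix_i)\ge S_i(y_i)-\bar aS_i(x_i).$$

Third, set

$$k_i=\tfrac12\big(g_i(a_i+\bar a)+h_i\bar a\big),\quad \kappa_i=g_i+h_i-k_i>0,\quad \mu_i=(1-\bar a)(1-a_i)(q_i-r_i).$$

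Expanding and using (5),

$$(g_id_i+h_iy_i)u_i=\kappa_i(y_i^2-x_i^2)+\mu_ix_i^2+k_i(y_i-x_i)^2.$$

Fourth, completing the square and applying the Cauchy–Schwarz inequality gives

$$\beta_1(\mathbf 1^Td)(\mathbf 1^Tu)\ge-\frac{\beta_1}4\Big(\sum_i\delta_ix_i\Big)^2\ge-\frac H4\sum_i\mu_ix_i^2.$$

Hence $V(x)=\tilde U(x)+\sum_i(S_i(x_i)+\kappa_ix_i^2)$ satisfies $V(y)\le\rho V(x)$, where

$$\rho=\max\Big\{\bar a,\ 1-(1-H/4)\min_i\mu_i/\kappa_i\Big\}<1.$$

If $N=1$ and there is no terminal cost, then $\tilde U$ is separable. We may then replace $\bar a$ by $a_i$ in the $i$th coordinate of each estimate. All $\delta_i$ vanish, and the decrease holds without any condition on $H$.

The function $V$ is Lipschitz and dominates a positive definite quadratic form. Thus $\|x(t)\|^2\le C\rho^t\|x(0)\|$ for some $C$. In a small ball about the equilibrium, the state set coincides with a cone and the piecewise affine dynamics are positively homogeneous. Choose $\eta>0$ so that orbits with $\|x(0)\|\le\eta$ stay in this ball. For $\|x(0)\|\ge\eta$ we obtain

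$$\|x(t)\|^2\le(C/\eta)\rho^t\|x(0)\|^2.$$

Scaling the orbits that start at norm $\eta$ gives the same bound for smaller initial states. ∎

**Proposition 1.** *If convex quadratic terminal costs are allowed, the constant 4 in Theorem 1 cannot be increased.*

*Proof.* Take a fleet with all $r_i=0$ and any $H>4$. Add a DER with $a_0=\bar a$ and $r_0=0$, which leaves $H$ unchanged. Let $G=\operatorname{diag}(q_i)+\beta_1\mathbf 1\mathbf 1^T$. Put $v_i=\delta_i/(q_i(1-a_i))$ for $i\ge1$ and $S=\sum_i\delta_iv_i$. Choose $v_0$ so that $\mathbf 1^Tv=-S/(2(1-\bar a))$. Then

$$v^TG(I-A)v=S(1-H/4)+q_0(1-\bar a)v_0^2,$$

which is negative for small $q_0$.

Let $p=-G(I-A)v$ and $W=pp^T/(p^Tv)\succeq0$, so that $G(I-A)v+Wv=0$. Take $N=1$, terminal cost $\frac12y^TWy$, intercepts $c_i=\beta_2$, and limits with zero in their interiors. Every small multiple of $v$ is then an equilibrium. ∎

### C. Two Periods

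For $N=2$, two properties hold regardless of $H$.

**Theorem 2.** *Under (1)–(3), the map $T_2$ has exactly one fixed point. On every open set where $T_2$ is affine, its matrix is Schur.*

*Proof.* We compare two optimal plans. Let $\lambda,\nu$ be the differences of their first and second prices. For one DER, with its index omitted, let $d,e$ be the differences of the two consumptions. Let $y$ and $w=ay+e$ be the differences of the two resulting states. By (6), the KKT conditions give

$$\lambda+\phi+a\psi=0,\qquad\nu+\chi+\psi=0,\qquad \lambda=\beta_1\sum d,\qquad\nu=\beta_1\sum e. \tag{9}$$

Here $\phi$ is $gd+hy$ plus the multiplier differences for the limits on $d$ and $y$. Likewise, $\chi$ is $ge$ plus the multiplier difference for $e$, and $\psi$ is $fw$ plus that for $w$.

*Uniqueness.* Suppose both plans start at equilibria, so that $d=(1-a)y$. Monotonicity of normal cones and (5) give $\chi e\ge0$, $\psi w\ge0$, and $\phi y>0$ whenever $y\ne0$. From (9),

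$$\lambda y+\nu e=-\phi y-\chi e-\psi w. \tag{10}$$

If $\lambda=0$, summing (10) shows that every $y$ is zero.

Otherwise we may assume $\lambda>0$. A DER with $y>0$ has $\psi<-\lambda$. It therefore has $w\le0$, $e<0$ and $\chi\le0$, which imply $\nu>\lambda$. Such a DER exists because $\sum d>0$. Hence $\nu>\lambda$.

We claim that every DER satisfies $\lambda d+(\nu-\lambda)e\le0$. This is clear if $y\le0$ and $e\le0$. If $y>0$ then $\psi<-\lambda$, and if $e>0$ then $\psi\le-\nu<-\lambda$. In both cases $w\le0$, and (10) gives

$$\lambda d+(\nu-\lambda)e=\lambda y+\nu e-\lambda w\le-(\psi+\lambda)w\le0.$$

Summing the claim gives $\lambda^2+(\nu-\lambda)\nu\le0$, a contradiction.

*Eigenvalues.* Shrink the open set so that the plan is affine and the active set is constant. An active quantity then has zero difference, and an inactive one has zero multiplier. These relations and (9) are linear, so they extend to complex directions.

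Suppose that $1/\zeta$ is an eigenvalue with $|\zeta|\le1$. By conjugation, assume $\operatorname{Im}\zeta\le0$. Along an eigenvector,

$$d=by,\qquad b=1-a\zeta,\qquad \arg b\in[0,\pi/2).$$

If a first-period limit is active, then $y=0$. Otherwise $\phi=py$, where $p=gb+h$ has positive real part. If $\lambda=0$, multiply the first two equations of (9) by $\bar y$ and $\bar e$ and sum real parts. This gives $y=0$ for every DER, which is impossible. We therefore normalize $\lambda=1$.

Solving (9) shows that each DER is of one of three kinds.

- **(A)** A first-period limit is active, or both second-period limits are. Then $d=0$ and $e=-\tau\nu$ for some $\tau\ge0$.
- **(B)** Only the limit on $e$ is active. Then $e=0$ and $d=-b/(p+a^2f)$.
- **(C)** No limit is active, or only the limit on $w$ is. Put $(\theta,\tau)=(f/q,1/q)$ or $(1,0)$, respectively, so that $g\tau=1-\theta$. With $P=p+a^2g\theta$,

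$$y=-\frac{1-a\theta\nu}{P},\qquad e=-a\theta y-\tau\nu.$$

*Case 1: $|\nu|\le1$.* Each nonzero $-d$ has the form $\frac b{gb+k}(1-u\nu)$ with $k\ge0$ and $0\le u<1$. The first factor has argument in $[0,\pi/2)$. If $\operatorname{Im}\nu\ge0$, all these products have positive real part. Otherwise all have argument in $[0,\pi)$. In neither case can they sum to $-1/\beta_1$, as (9) requires.

*Case 2: $|\nu|>1$.* The number $M=|\nu|^2-\zeta\nu$ has positive real part. For each DER put $Z=-d-(\bar\nu-\zeta)e$. By (9), $\sum Z=-(1+M)/\beta_1$. It is therefore enough to prove $\operatorname{Re}Z\ge0$ for every DER.

This is immediate for kinds (A) and (B). For kind (C), put $n=|1-a\nu|$. Substitution gives

$$PZ=\theta n^2+(1-\theta)b+\tau pM.$$

We multiply by $\bar P$ and take real parts. The first two terms contribute at least $ga^2\theta^2n^2$ and $g(1-\theta)|b|^2$. For the third, note that

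$$\operatorname{Im}p=g\operatorname{Im}b,\qquad a^2\operatorname{Im}M=\operatorname{Im}\big(b+a\zeta(1-a\nu)\big).$$

It follows that

$$\tau\operatorname{Re}(\bar PpM)\ge-\theta(1-\theta)a^2\operatorname{Im}p\,\operatorname{Im}M\ge-g\theta(1-\theta)|b|\,(|b|+an).$$

With $X=a\theta n$ and $Y=(1-\theta)|b|$, the three bounds add up to

$$|P|^2\operatorname{Re}Z\ge g(X^2-XY+Y^2)\ge0.\qquad∎$$

Theorem 2 does not imply global stability. To construct counterexamples, we put $\varepsilon=1/\beta_1$ and use the following normal form.

**Lemma 3.** *Suppose all $r_i<0$, and let $v_{i,k}=\gamma_i+\ell_ia_i^{-k}$ for arbitrary real $\gamma_i,\ell_i$. The market that minimizes*

$$\tfrac12\sum_ks_k^2+\varepsilon\sum_iE_i-\sum_{i,k}v_{i,k}d_{i,k} \tag{11}$$

*under (1) and (2) is a translate of a market (4) with the same $a_i,q_i,r_i,\beta_1$. The price in that market is $\beta_1s_0$ plus a constant.*

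*Proof.* In (4), replace $d_{i,k}$ by $d_{i,k}+\hat d_i$ and $x_{i,k}$ by $x_{i,k}+\hat d_i/(1-a_i)$, and translate the limits. This preserves (1) and (2). Up to a term independent of the plan,

$$\sum_{k=0}^{N-1}x_{i,k}=\sum_{k=0}^{N-1}\frac{1-a_i^{N-1-k}}{1-a_i}\,d_{i,k}.$$

The translation therefore adds to the coefficient of $d_{i,k}$ a term independent of $k$, plus $r_i\hat d_ia_i^{N-1-k}/(1-a_i)$. Choose $\hat d_i$ to match $\ell_i$, choose $c_i$ to match $\gamma_i$, and divide by $\beta_1$. ∎

In the constructions below, any limit not specified is placed so far away that it is inactive and (2) holds.

**Theorem 3.** *Let $a\in[2/3,1)$, $q>0$ and $-aq<r<0$. There are four rates, arbitrarily close to $a$, with the following property. For all sufficiently large $\beta_1$, some market with these rates, $q_i=q$, $r_i=r$ and $N=2$ has an attracting orbit of period four on which the price is not constant.*

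*Proof.* We construct the orbit for (11) with $\varepsilon=0$ and then perturb.

*Step 1: The orbit.* Take $a_1<a_2<a_3=a_4=a$ and a small $\eta>0$. Time $t=0,1,2,3$ is read modulo four. At step $t$ the state moves from $y(t-1)$ to $y(t)$, with consumption $d(t)=y(t)-Ay(t-1)$. Fix $R$ with $Ra^3(1-a)>1$, and put $(\theta_1,\theta_2,\theta_3)=(2\eta^2,0,\eta^2)$. Define the sequences

$$y_1=R(1,a_1,a_1^2,a_1^3),\qquad y_3=(a,a^2,a^3,1),$$

$$s_0=(-\eta,0,0,0),\qquad p=(\theta_1-\eta/a_1,\ \theta_2,\ \theta_2,\ \theta_3).$$

Define $y_2$ by $\sum_{i\le3}a_iy_i(t)=-p(t)$. Let $y_4$ be the periodic solution of $\sum_id_i(t)=s_0(t)$.

For $\eta=0$ and rates near $a$, the choice of $R$ gives $y_2(0)<y_2(1)<y_2(2)<y_2(3)$. Also, for $\eta=0$,

$$d_4=(a/a_2-1)y_3-(1-a_1/a_2)y_1.$$

If in addition $a_1=a_2$, then $y_4$ is a positive multiple of

$$(2a+2a^5,\ 3a^2+a^6,\ 4a^3,\ 1+3a^4).$$

The first entry exceeds the others by

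$$a(1-a)^2(2+a-a^3),\qquad 2a(1-a^2)^2,\qquad(1-a)^2(2a^3+a^2-1).$$

All three are positive for $a\in[2/3,1)$. We choose $a_2$ close to $a$, then $a_1$ close to $a_2$, and then $\eta$ small. By continuity, $y_2$ is strictly increasing and $y_4$ has its only maximum at $t=0$.

*Step 2: Optimality.* Set

$$\underline d_1=\underline d_3=0,\qquad\mathcal X_2=[y_2(0),y_2(3)],\qquad\bar x_4=y_4(0),\qquad\underline d_4<\min_td_4(t).$$

Take $\bar x_1,\bar x_3$ above the orbit and so large that $S=\bar x_1+\bar x_2+\bar x_3+\underline d_4>2$. Let $(v_{i,0},v_{i,1})=(a_i,S+\theta_i+1)$ for $i\le3$, and $(v_{4,0},v_{4,1})=(0,1)$. Any pair of values has the form required by Lemma 3.

At step $t$, consider the plan that first consumes $d(t)$, then fills DERs 1–3 to their upper state limits and gives DER 4 the amount $\underline d_4$. It is feasible and has $s_1=S+p(t)$. The multipliers of these second-period limits are $1+\theta_i-p(t)$ for $i\le3$ and $s_1-1$ for $i=4$. All are positive.

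With these multipliers included, the derivative with respect to $d_{i,0}$ is

$$G_i=s_0(t)+a_i(\theta_i-p(t))\quad(i\le3),\qquad G_4=s_0(t).$$

The active first-period limits are:

| $t$ | DER 1 | DER 2 | DER 3 | DER 4 |
|---|---|---|---|---|
| 0 | none | $\underline x_2$ | $\underline d_3$ | $\bar x_4$ |
| 1, 2 | $\underline d_1$ | none | $\underline d_3$ | none |
| 3 | $\underline d_1$ | $\bar x_2$ | none | none |

In every entry, $G_i$ is positive at a lower limit, negative at an upper limit, and zero otherwise. For $t=0$ and $i=2,3$, this follows from $G_i=\eta(a_i/a_1-1)+O(\eta^2)$. The KKT conditions thus hold with strict complementarity.

Each DER has at most one active limit per period, so the active gradients are independent. On their null space the map to $(s_0,s_1)$ is injective, so the Hessian is positive definite there. Under these three conditions, a KKT point continues smoothly in the parameters with the same active set [12]. Here the parameters are $(x,\varepsilon)$, and for $\varepsilon>0$ the KKT point is the unique optimum.

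*Step 3: Attraction.* At $\varepsilon=0$, the four Jacobians depend only on the rates, and do so continuously. It suffices to evaluate their product at $a_i=a$.

After step 0, a state variation has the form $(u_1,0,u_3,0)$. In steps 1–3 the variations of $s_0$ and $s_1$ vanish. After step 3 the state variation is therefore $a^3(u_1,0,-u_1,u_1+u_3)$. In the next step 0, the variations satisfy $s_0=as_1$, which gives

$$u_3'=-a^4u_1,\qquad u_1'+u_3'=\frac{a^4}{1+a^2}(u_1+u_3).$$

The nonzero eigenvalues are $a^4$ and $a^4/(1+a^2)$. By the implicit function theorem, an attracting orbit persists for small $\varepsilon>0$. Along it, $s_0$ is close to $(-\eta,0,0,0)$. ∎

**Remark 1.** In this market the equilibrium is unique and every linearization is stable, so no eigenvalue test detects the oscillation. The phenomenon resembles the counterexamples to the discrete-time Kalman conjecture in [13].

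### D. Three or More Periods

A third period allows one DER to carry energy between the future purchase times of two others. The resulting loop is nearly lossless, and its small imbalance can produce a large feedback gain.

**Theorem 4.** *Let $N\ge3$, $a\in[2/3,1)$, $q>0$ and $-aq<r<0$. There is a constant $C$ such that the following holds for all sufficiently small $\delta>0$, among markets of five DERs with $q_i=q$, $r_i=r$ and $|a_i-a|\le2\delta$.*

1. *For every $\beta_1\ge C\delta^{-2}$, some market has an unstable equilibrium.*
2. *For all sufficiently large $\beta_1$, some market has at least two equilibria.*
3. *For all sufficiently large $\beta_1$, some market has a compact forward-invariant set $\mathcal R$ with nonempty interior, on which $T_N$ has topological entropy at least $\frac12\log2$. From almost every point of $\mathcal R$, the price fails to converge.*

*Proof.* For $z\in\{-3,3\}$, take

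$$a_2=a_4=a_5=a,\qquad a_3=a-z\delta/3,\qquad a_1=\frac{3a^2}{3a_3+a\delta}.$$

These rates are within $2\delta$ of $a$ for small $\delta$. They satisfy

$$\Delta:=a^2-a_1a_3=a_1a\delta/3,\qquad a_1a(a-a_3)/\Delta=z.$$

Put $\varrho=a_1a_3/\Delta$ and $\xi(x)=a_1x_1+a_2x_2$. For $\eta\in(0,1]$, let

$$\mathcal R=\{x:\ -3.1\le\xi(x)\le10,\ \ -\varrho\le x_2\le4\varrho,\ \ |x_3|,|x_4|,|x_5|\le\eta\}.$$

*Step 1: A nominal plan.* We use (11) with $\varepsilon\le1$. Constants $K,R,L,L'$ will be chosen in this order, each sufficiently large relative to the preceding ones. Set $\underline x_2=-\varrho$, and consider the following plan from $x=0$.

| DER | $k=0$ | $k=1$ | $k=2$ | $k\ge3$ | limits |
|---|---|---|---|---|---|
| 1 | $0$ | $R$ | $-K$ | $-K$ | $\underline d_1=-K,\ \bar x_1=R$ |
| 2 | $0$ | $2R$ | $R$ | $-K$ | $\mathcal D_2=[-K,2R],\ \bar x_2=(2a+1)R$ |
| 3 | $0$ | $R$ | $R$ | $0$ | $\underline d_3=0,\ \bar x_3=(1+a_3)R$ |
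| 4 | $0$ | $0$ | $L$ | $L$ | $\mathcal D_4=[0,L]$ |
| 5 | $0$ | $0$ | $0$ | $L'$ | $\mathcal D_5=[0,L']$ |

The plan is feasible if $a^NR>NK$. DERs 1, 2, 3 are off their power limits exactly in the periods $(j,n)=(0,1),(0,2),(1,2)$, respectively. For each of them, the only active state constraint is $x_{i,n+1}\le\bar x_i$.

We now choose the $v_{i,k}$ to make this plan optimal. For $i\le3$, let $m_{i,k}$ be the derivative of the first two terms of (11) with respect to $d_{i,k}$ at this plan. Then

$$(m_{i,k})_k=(0,0,L,L+L',L+L',\dots)+O(R).$$

Let $P_i(k)$ be the combination of $1$ and $a_i^{-k}$ that equals $m_{i,k}$ at $k=j,n$. Put $v_{i,k}=P_i(k)+\frac L2a_i^{n-k}$, and give the active state constraint the multiplier $L/2$.

The remaining derivative is $m_{i,k}-P_i(k)$ for $k\le n$ and $m_{i,k}-v_{i,k}$ for $k>n$. It vanishes at $k=j,n$. Its other values are:

- $L-L/(2a_1)+O(R)>0$ for $(i,k)=(1,2)$;
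- $-aL/(1+a)+O(R)<0$ for $(i,k)=(2,1)$;
- $a_3L+O(R)>0$ for $(i,k)=(3,0)$;
- $L'+O(L)>0$ for $k\ge3$.

These are the signs required by the active power limits. For $i=4,5$, take $v_{i,k}=\ell(a^{-k}-a^{5/2-i})$ with $\ell$ large. The plan then satisfies the KKT conditions, and all active multipliers can be made as large as we wish.

*Step 2: Reduction.* For $x\in\mathcal R$, keep these constraints active. The plan is then determined by $w=(y_1,y_2,e)$, where $y_i=x_{i,1}$ and $e=d_{3,1}-R$. The deviation of $(s_0,s_1,s_2)$ from its nominal value is $Bw-(\xi,0,a_3^3x_3)^T$, where

$$B=\begin{pmatrix}1&1&0\\-a_1&0&1\\0&-a^2&-a_3\end{pmatrix},\qquad\det B=\Delta.$$

Later supplies do not change. By Step 1, the point $w=0$ is stationary when $x=0$. The problem therefore reduces to

$$\min_{w:\ y_2\ge-\varrho}\ \tfrac12\big\|Bw-(\xi,0,a_3^3x_3)^T\big\|^2+\varepsilon E(w,x). \tag{12}$$

Here $E$ is a quadratic form, convex in $w$. Its coefficients are bounded uniformly in $\delta$ and do not depend on $K,R,L,L',\ell$.

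The solution of (12) is bounded for $x\in\mathcal R$ and $\varepsilon\in[0,1]$, independently of those five constants. The same is true of the resulting changes in the plan and the multipliers, because the active gradients are independent. For large constants, no omitted limit is violated and no multiplier changes sign. Thus (12) gives the exact clearing on $\mathcal R$, together with $x_i^+=a_ix_i$ for $i\ge3$.

*Step 3: Part 1.* The origin is an interior equilibrium, and the plane $x_3=x_4=x_5=0$ is locally invariant. Let $\mathbf e=(1,0,0)^T$. On this plane, near the origin, (12) gives

$$w=B^{-1}\big(I+\varepsilon B^{-T}K_1B^{-1}\big)^{-1}\big(\mathbf e\,\xi+\varepsilon B^{-T}K_2x\big),$$

where $K_1,K_2$ are bounded uniformly in $\delta$. We have $\|B^{-1}\|=O(1/\delta)$, while

$$(a_1,a,0)B^{-1}=\big(z,\ z/a_1-1,\ (z-a)/a^2\big)$$

is bounded. The $2\times2$ matrix taking $(x_1,x_2)$ to $(y_1,y_2)$ therefore has trace $z+O(\varepsilon/\delta^2)$. If $\beta_1\ge C\delta^{-2}$ with $C$ large, this trace exceeds 2 in modulus. Hence an eigenvalue lies outside the unit circle.

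*Step 4: Part 2.* For $\varepsilon=0$ and $x_3=0$, the unconstrained solution of (12) is $w=\xi(a^2,-a_1a_3,a_1a^2)/\Delta$. It violates $y_2\ge-\varrho$ exactly when $\xi>1$. Put

$$\kappa=\frac{a_1^2a_3^2}{1+a_3^2},\qquad\sigma=\frac{a_1}{1+\kappa}.$$

Solving (12) on both branches gives

$$\xi^+=F(\xi):=\begin{cases}z\xi,&\xi\le1,\\ z+\sigma(\xi-1),&\xi\ge1,\end{cases}\qquad s_0=-\frac\kappa{1+\kappa}\max\{\xi-1,0\}. \tag{13}$$

As $\delta\to0$, we have $\sigma\to a(1+a^2)/(1+a^2+a^4)\in[78/133,2/3]$. We may thus assume $0.58<\sigma<0.7$. Now fix $\delta$. As $\varepsilon,\eta\to0$, the errors in (13) tend to zero uniformly on $\mathcal R$, and the two affine branches converge to their limits.

For $z=3$, the map $F$ has the fixed points $0$ and $(3-\sigma)/(1-\sigma)\in(5,8)$. Neither is at the kink. The corresponding branch matrices have eigenvalues $3$ or $\sigma$, together with $0,a_3,a_4,a_5$. None equals one, so both equilibria persist for small $\varepsilon$.

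*Step 5: Part 3.* Take $z=-3$. Then $F([-3.1,10])\subset[-3,9.3]$, and in the limit $y_2\le3.1\varrho$. Hence $\mathcal R$ is forward invariant for small $\varepsilon,\eta$.

For the entropy we use a standard covering argument, as in [14]. Let $I_0=[-2.5,-0.4]$, $I_1=[-0.3,0.1]$ and $I=[-2.5,0.1]$. We have

$$F^2(-2.5)>0.7,\quad F^2(-0.4)<-2.8,\quad F^2(-0.3)=-2.7,\quad F^2(0.1)=0.9.$$

Consider a path in $\mathcal R$ along which $\xi$ covers $I$. For either $j$, it has a subpath on which $\xi$ stays in $I_j$ and joins its endpoints. For small $\varepsilon,\eta$, the function $\xi$ again covers $I$ on the image of this subpath under $T_N^2$. By induction, every binary word $(j_t)$ is realized by an orbit with $\xi(x(2t))\in I_{j_t}$. Since $I_0$ and $I_1$ are disjoint and compact, the entropy is at least $\frac12\log2$.

It remains to prove the claim about prices. On directions $u$ in the $(x_1,x_2)$-plane, the limiting branch matrices act as $u\mapsto\xi(u)b_0$ and $u\mapsto\xi(u)b_1$, where $\xi(b_0)=-3$ and $\xi(b_1)=\sigma$. Choose a cone $\|u\|\le C'|\xi(u)|$ in this plane whose interior contains $b_0$, $b_1$ and the $x_1$-direction. For small $\varepsilon$, both branches send nonzero vectors of the cone to nonzero vectors of the cone. The unconstrained branch at least doubles $|\xi(u)|$.

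Fix a segment in $\mathcal R$ parallel to the $x_1$-axis, and an integer $n$. The segment splits into finitely many pieces that follow a fixed sequence of branches for $n$ steps. Each piece has at most one point whose orbit remains in the unconstrained branch afterwards, since two such orbits would separate without bound. Taking the union over $n$ gives a countable set. By Fubini's theorem, almost every orbit visits the constrained branch infinitely often.

Such an orbit has $\xi\ge0.9$ infinitely often. Since $F^2\ge6.9$ on $[0.9,2]$, it has $\xi\ge2$ infinitely often. Since $F(\xi)\le\xi-4$ for $\xi\ge1$, it also has $\xi\le1$ infinitely often. By (13), the price does not converge. ∎

Theorems 1 and 4 together determine how much heterogeneity a large fleet can tolerate.

**Corollary 1.** *Fix $N\ge3$, $a\in[2/3,1)$, $q>0$, $-aq<r<0$ and $\beta_1>0$. Consider markets of $m$ DERs with $q_i=q$ and $r_i=r$. There are $C_1,C_2>0$ such that, for all large $m$:*

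- *every market with $|a_i-a|\le C_1m^{-1/2}$ is exponentially stable;*
- *some market with $|a_i-a|\le C_2m^{-1/2}$ has an unstable equilibrium.*

*Proof.* In the first case $H\le16\beta_1C_1^2/(q(1-a)^2)$ for large $m$, so Theorem 1 applies if $C_1$ is small.

For the second, let $n=\lfloor m/5\rfloor$. Apply part 1 of Theorem 4 with supply slope $n\beta_1$ and $\delta=\sqrt{C/(n\beta_1)}$. Replace each DER by $n$ copies, and use the supply slope $\beta_1$. By uniqueness of the optimum, copies in equal states receive equal plans. On such plans the objective is $n$ times the original one. The unstable five-DER dynamics therefore occur on an invariant set. Give the remaining $m-5n$ DERs rate $a$, lower power limit zero, and intercepts so negative that they never consume. ∎

**Remark 2.** The markets in Theorems 3 and 4 are exponentially stable when cleared with $N=1$. They also satisfy the condition $|a_i+\phi_ir_i|<1$ of [1], because equal $q_i$ give $0<\phi_i<1/q$ in [1, Lemma 4]. Since $1/q$ and $|r|$ may be arbitrarily small, shallow bids alone cannot guarantee look-ahead stability for all fleets and supply slopes. These are worst-case constructions. In particular, their operating ranges are narrow compared with the translations in Lemma 3.

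## IV. Numerical Examples

### A. A Certified Fleet

The multi-DER example of [1] has $a_i\in[0.9,0.95]$, $r_i=-2a_i$ and $\beta_1=0.008$. We take $q_i=2$, the smallest value allowed by (3). Each summand in (8) is then at most $0.5/3.8$, so $H\le m/950$. For 100 DERs this gives $H<0.11$. Theorem 1 certifies every such fleet of fewer than 3800 DERs, for all horizons and all limits satisfying (2).

### B. An Oscillating Fleet

In the construction of Theorem 4, take $a=0.9$, $\delta=0.01$ and $z=-3$. Then $(a_1,a_2,a_3)\approx(0.887,0.900,0.910)$ and $\sigma\approx0.654$. The limiting map (13), started at $0.5$, produces

$$-1.50,\quad4.50,\quad-0.71,\quad2.13,\quad-2.26,\quad6.78,\quad0.78,\ \dots$$

In the limit of steep supply, rates that differ by less than three percent thus produce a closed-loop eigenvalue of $-3$.

## V. Conclusions and Future Work

This paper analyzed look-ahead clearing for lossy DERs whose bids satisfy (3). Global stability can first fail at horizon two. Uniqueness of the equilibrium and stability of the affine pieces can first fail at horizon three. The condition $H<4$ guarantees exponential stability at every horizon, and its dependence on fleet size and rate spread has the right order.

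The best constant for markets without a terminal cost remains open. So does local stability for $N=2$ at an equilibrium where several affine pieces meet. Lossless assets and bids outside (3) are not covered here.
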